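# The price of extrapolation in distributional synthetic controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how accurate distributional synthetic controls can be with many control units. Let all quantile functions lie in a fixed Hölder ball of order $s\ge1$. With $J$ controls and simplex weights, the worst-case Wasserstein error in replicating a typical unit is of order $(\log J)^{-s}$, the same as for matching to one neighbor. Signed weights reach $J^{-s}$, and this requires negative weights of total size of order $\sqrt J$. Such extrapolation has a statistical price. Suppose that untreated distributions evolve by an unknown barycenter-preserving map with a known Lipschitz bound $\tau>1$, that each distribution is observed through $n$ draws, and that $J$ is at most polynomial in $n$. For a typical unit, the best uniformly valid confidence intervals for the counterfactual mean then have worst-case length of order
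$$J^{-s}+n^{-1/2}+(n\log n)^{-s^2/(2s+1)}.$$
With enough controls, root-$n$ inference in this model is therefore possible exactly when $s\ge(1+\sqrt3)/2$. For Lipschitz quantile functions the best length is $(n\log n)^{-1/3}$, although root-$n$ point estimation is possible.

## 1 Introduction

The method of synthetic controls (Abadie and Gardeazabal 2003, Abadie, Diamond and Hainmueller 2010) imputes the untreated outcome of a treated unit by a weighted average of control units. Gunsilius (2020) extends it to entire distributions by averaging quantile functions. That article identifies the counterfactual when the dynamics preserve Wasserstein distances and the controls replicate the target. It also gives root-$n$ limit theory for fixed weights and a fixed number of controls. Its simulations show the replication improving as up to a thousand controls are added, and it mentions negative weights as a possible extension.

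The target is infinite-dimensional, so exact replication by finitely many controls is exceptional. This raises two questions. How fast does the replication error vanish as controls are added? And does root-$n$ inference survive once this error is accounted for? We answer both for quantile functions in a Hölder ball of order $s\ge 1$.

First, simplex weights need exponentially many controls. Their worst-case error is of order $(\log J)^{-s}$, even if all distributions are known and nothing changes over time. If the absolute weights may sum to $B$, the error is of order $J^{-s}+(B^2\log J)^{-s}$, up to a factor $(\log 2B)^s$. We obtain the exact order when $B$ is bounded or at least a power of $J$ (Theorem 1).

Second, the extrapolation that repairs the fit limits inference. A sample of size $n$ carries almost no information about the phase of a quantile function at frequencies above $\sqrt{n\log n}$. Signed weights can amplify this unobservable component. For barycenter-preserving dynamics with Lipschitz bound $\tau>1$ and polynomially many controls, we find the optimal length of uniformly valid confidence intervals up to constants (Theorem 2). The lower bound covers all procedures, whether or not they use weights. A regression on sample L-moments attains it, and even yields confidence balls for the whole counterfactual quantile function.

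Existing guarantees take the quality of the fit as an input. Zhang, Zhang and Zhang (2024) show that the estimator is asymptotically as good as the best simplex weights. Theorem 1 gives the worst-case size of this benchmark. Okano and Kurisu (2026), following Ben-Michael, Feller and Rothstein (2021), bound the error of ridge-augmented functional synthetic controls by the pre-treatment misfit and the norm of the weights. Alvarez and Orestes (2026) estimate the weights from L-moments and develop inference with many components, including conditions under which sampling error in the controls can be ignored. To our knowledge, neither the rates in Theorem 1 nor the lower bound in Theorem 2 have appeared before.

Several of our tools are borrowed. Proposition 2 builds on the Hadamard power argument of Welch (1974), Alon (2009) and Latała and Nayar (2020), and on the random projections in Lee and Shraibman (2009). Du et al. (2020) and Lattimore, Szepesvári and Weisz (2020) use nearly orthogonal vectors to show that misspecification is amplified in linear bandit and control problems. Lower bounds by moment matching are standard (Cai and Low 2011), and Vinayak et al. (2019) find a similar logarithmic gain in resolution for binomial mixtures. The preprint arXiv:2612.35086 applies L-moments and moment matching to the estimation of Wasserstein barycenters. Our inference bound combines these two mechanisms: sampling noise hides the perturbation that extrapolation then amplifies.

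## 2 A synthetic controls model with many control units

### 2.1 The distributional setting

There are $N=J+1$ units, with $J\ge2$, and two periods. Unit $j$ has quantile function $Q_j$ before the intervention. Afterwards it would have quantile function $R_j$ if untreated. One unit $i$ is treated, and $R_i$ is the object of interest. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2([0,1])$, so that $\|Q-Q'\|$ is the 2-Wasserstein distance. For vectors, $|\cdot|_p$ is the $\ell^p$ norm.

For $s\ge1$ put $\ell=\lceil s\rceil-1$. Let $\|u\|_{(s)}$ be the largest of $\|u^{(l)}\|_\infty$, $1\le l\le\ell$, and the Hölder constant of $u^{(\ell)}$ of order $s-\ell$. Define
$$\mathcal Q_s=\{Q:[0,1]\to[0,2]\ \text{nondecreasing},\ \|Q\|_{(s)}\le2\}.$$
Every member is 2-Lipschitz. For a law with a density on an interval, $s=1$ says that the density is at least $1/2$. This is a uniform version of the lower bound on densities in Gunsilius (2020, Assumption 2). We write $\mathcal Q_{\rm all}$ for the quantile functions of all laws on $[0,1]$.

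### 2.2 The causal model

Fix $\tau>1$ and $\delta\in[0,1]$.

**Assumption 1.** All $Q_j$ and $R_j$ lie in $\mathcal Q_s$. There is a $\tau$-Lipschitz map $\Phi$ of the 2-Wasserstein space on the line into itself which preserves convex combinations of quantile functions and satisfies $\|R_j-\Phi(Q_j)\|\le\delta$ for all $j$.

A collection $(Q_j,R_j)_{j\le N}$ satisfying Assumption 1 is an *admissible population*. The case $\delta=0$ is exact specification. The scaled isometries of Gunsilius (2020) with scale at most $\tau$ are valid choices of $\Phi$, because isometries between convex subsets of a Hilbert space preserve segments. Splitting a vector $w$ into its positive and negative parts gives
$$\Big\|\sum_jw_jR_j\Big\|\le\tau\Big\|\sum_jw_jQ_j\Big\|+\delta|w|_1\qquad\text{whenever }\sum_jw_j=0.\tag{1}$$

## 3 Replication of the target under a budget on the weights

For $1\le B\le\infty$ define the misfit of unit $i$ as
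$$e_i(B)=\inf\Big\{\Big\|Q_i-\sum_{j\ne i}\lambda_jQ_j\Big\|:\ \sum_{j\ne i}\lambda_j=1,\ |\lambda|_1\le B\Big\}.$$
The original method is the case $B=1$. In general the negative weights may total $(B-1)/2$.

A single outlier can never be replicated, so we study
$$\mathcal E_s(J,B)=\sup_{Q_1,\dots,Q_{J+1}\in\mathcal Q_s}\ \min_ie_i(B),$$
and likewise $\mathcal E_{\rm all}$. A lower bound on $\mathcal E_s$ provides a population in which *every* choice of treated unit is hard. An upper bound controls the typical unit: in a population of any size, at most $m$ units have misfit above $\mathcal E_s(m,B)$. Indeed, if $m+1$ units did, deleting all others could only increase their misfits.

### 3.1 Smooth distributions

Put $\kappa=1+\log J/\log(2B)$. Terms with $B$ in the denominator vanish for $B=\infty$.

**Theorem 1.** *Let $s\ge1$. There are constants $c,C>0$ depending only on $s$ such that the following hold.*

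*(i) For all $J\ge2$ and $1\le B\le\infty$,*
$$c\,\big[J^{-s}+(B^2\log J)^{-s}\big]\le\mathcal E_s(J,B)\le C\,\big[J^{-s}+(B^2\kappa)^{-s}\big].$$

*(ii) If $B\ge J^\gamma$ for a fixed $\gamma>0$, then $\mathcal E_s(J,B)\asymp J^{-s}+B^{-2s}$, with constants that also depend on $\gamma$.*

*(iii) There is one probability law on $\mathcal Q_s$ such that, for every $J\ge3$, independent draws $Q_1,\dots,Q_{J+1}$ satisfy, with probability at least $1-1/J$,*
$$\min_ie_i(1)\ge c\,(\log J)^{-s}(\log\log J)^{-2s-1}.$$

Three remarks are in order. First, $\mathcal E_s(J,1)\asymp(\log J)^{-s}$, and the proof attains this order with a single control. Second, part (ii) and monotonicity in $B$ show that a budget of order $\sqrt J$ is necessary and sufficient for the unconstrained rate $J^{-s}$. Third, the lower bounds apply to the counterfactual itself. Let all distributions be constant over time, which is an isometric model. Then every weighted average of the control quantile functions within the budget has error at least $e_i(B)$, however the weights are chosen and however many periods are observed.

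The two sides of (i) differ by at most a multiple of $(\log 2B)^s$. We do not close this gap for intermediate $B$. By the proof of the lower bound, removing it from the upper bound would show that the Gilbert–Varshamov bound for balanced binary codes is optimal up to a constant. The corresponding gap for codes is long-standing (Alon 2009, Hsieh, Mohanty and Zhang 2026).

### 3.2 Discrete and mixed distributions

**Proposition 1.** *There are absolute constants $c,C>0$ such that for all $J\ge2$ and $1\le B\le\infty$,*
$$c\Big[\frac1{\sqrt J}+\frac1{B^{3/2}\log J}\Big]\le\mathcal E_{\rm all}(J,B)\le C\Big[\frac1{\sqrt J}+\frac1{B\kappa}\Big].$$
*The lower bound is attained by discrete distributions.*

The exact orders for arbitrary distributions on $[0,1]$ are thus $1/\log J$ on the simplex and $J^{-1/2}$ without a budget. The factor $B^{-2}$ of the Lipschitz case cannot be achieved here. The correct exponent of $1/B$ lies between $1$ and $3/2$, and we leave it open.

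### 3.3 Comparison to the classical method

The upper bounds rest on a fact that does not involve quantile functions. It applies equally to classical synthetic controls, where each unit is a vector of pre-treatment outcomes.

**Proposition 2.** *Let $1\le k\le d$ be integers and $\rho>0$. Consider finitely many points of a Hilbert space, each within distance $\rho$ of a linear subspace of dimension less than $d$. If $B\ge12\sqrt{d/k}$, then at most $(144d/k)^k$ of the points have $e_i(B)>30\rho$.*

Suppose we match the projections onto the subspace and apply the triangle inequality. This bounds the misfit only by $(1+B)\rho$. The content of the proposition is that the factor $B$ can be avoided.

## 4 Inference when the distributions are estimated from data

**Assumption 2.** When unit $i$ is treated, we observe $n\ge4$ independent draws from each $Q_j$ and from each $R_j$ with $j\ne i$. All samples are independent.

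The post-intervention law of the treated unit is unrestricted, so draws from it say nothing about $R_i$. Let $\theta_i=\int_0^1R_i$ be the counterfactual mean. Possibly randomized confidence sets for $\theta_i$ or $R_i$ are *honest* if they cover with probability at least $1-\alpha$ for every admissible population and every $i$. They may depend on $s$, $\tau$ and $\delta$.

### 4.1 The empirical estimator

Let $L_0,L_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\Pi_K$ project onto polynomials of degree less than $K$. Jackson's theorem (DeVore and Lorentz 1993, chapter 7) gives
$$\|Q-\Pi_KQ\|\le b_K:=C_sK^{-s}\qquad\text{for }Q\in\mathcal Q_s,\ K\ge1.\tag{2}$$

Take the order statistics $Y_{(1)},\dots,Y_{(m)}$ of $m=\lfloor n/2\rfloor$ draws from $Q$. With $\varphi_a$ the Beta$(a,m-a+1)$ density, set
$$\tilde Q=\frac1m\sum_{a=1}^mY_{(a)}\varphi_a,\qquad\check Q=\sum_{l<K}\frac{\langle\tilde Q,L_l\rangle}{\zeta_l}L_l,\qquad\zeta_l=\prod_{u=1}^l\frac{m-u}{m+u}.$$
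The coefficients of $\check Q$ are rescaled sample L-moments (Hosking 1990).

**Lemma 1.** *If $Q\in\mathcal Q_s$ and $1\le K\le m/2$, then $E\check Q=\Pi_KQ$ and $E\|\check Q-\Pi_KQ\|^2\le\sigma^2:=e^{4K^2/m}/m$.*

**Definition 1** (Confidence ball for unit $i$). Fix integers $K,d\ge1$ with $K\le m/2$.

1. Compute $\check Q'_j$ and $\check Q''_j$ from two disjoint halves of each pre-intervention sample. Compute $\check R_j$ from $m$ post-intervention draws of each control.
2. Let $H$ be the orthogonal projection of $\mathbb R^N$ onto the span of the constant vector and the vectors $(\langle\check Q'_j,L_l\rangle)_{j\le N}$, $l<d$.
3. If $H_{ii}>1/2$, report the *trivial ball*, with center the constant $1$ and radius $1$. Otherwise put $w_j=(I-H)_{ij}/(1-H_{ii})$ and report the ball with center $\hat R_i=-\sum_{j\ne i}w_j\check R_j$ and radius
$$\hat r_i=\tau\Big\|\sum_jw_j\check Q''_j\Big\|+\big(\delta+(1+\tau)b_K\big)|w|_1+(1+\tau)\sqrt{2/\alpha}\;\sigma|w|_2.$$

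Since $w_i=1$ and $\sum_jw_j=0$, the center is a synthetic control with weights $\lambda_j=-w_j$. It can be projected onto $\mathcal Q_s$ without loss of coverage. The ball also gives the interval $\int\hat R_i\pm\hat r_i$ for $\theta_i$.

### 4.2 The optimal length of confidence sets

Define
$$r=J^{-s}+n^{-1/2}+(n\log n)^{-s^2/(2s+1)}+\delta^{2s/(2s+1)}.$$

**Theorem 2.** *Fix $s\ge1$, $\tau>1$, $\alpha\in(0,1/2)$, $\beta\in(0,1)$ and $D\ge1$, and let Assumption 2 hold. There are positive constants $c,C,n_0$ depending only on these parameters such that the following hold.*

*(i) There are honest confidence balls for the $R_i$ whose radii satisfy, in every admissible population,*
$$\frac1N\sum_iP(\hat r_i>Cr)\le\beta.$$

*(ii) Let $n\ge n_0$ and $J\le\min\{n,1/\delta\}^D$, where $1/0=\infty$. For any honest intervals $I_i$ for the $\theta_i$, there is an admissible population with*
$$\frac1N\sum_iP(\operatorname{length}I_i\ge cr)\ge1-2\alpha-\beta.$$

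*(iii) If $\delta=0$, there are estimators $\hat R_i$ which satisfy, in every admissible population,*
$$\frac1N\sum_iP\big(\|\hat R_i-R_i\|>C(J^{-s}+n^{-1/2})\big)\le\beta.$$

Parts (i) and (ii) determine the optimal length for a typical unit. The third term of $r$ is $O(n^{-1/2})$ exactly when $2s^2\ge2s+1$, that is, when
$$s\ge s^*:=\frac{1+\sqrt3}2\approx1.37.$$
For $\delta=0$ and polynomial $J$, honest root-$n$ inference is therefore possible if and only if $s\ge s^*$ and $J\gtrsim n^{1/(2s)}$. The last term of $r$ shows that misspecification is amplified as well. For Lipschitz quantile functions, an error of size $\delta$ costs $\delta^{2/3}$.

Part (iii) shows that the loss for $s<s^*$ is specific to inference. With enough controls, most units can be predicted at the root-$n$ rate. The data cannot certify that the treated unit is one of them.

The populations in the proof of (ii) have infinitely differentiable densities between $2/3$ and $2$. The maps $\Phi$ used there merely translate each distribution, by an amount that depends on the distribution. They change distances by a factor within $\tau-1$ of one, and $\tau$ can be fixed arbitrarily close to $1$. They are not isometries, and we make no claim about optimal inference in the narrower model of exact isometries.

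## 5 Illustration

The table lists worst-case orders for a typical unit when $J=n$ and $\delta=0$.

| | $s=1$ | $s=2$ |
|---|---|---|
| Error of the best simplex weights, distributions known | $1/\log n$ | $1/(\log n)^2$ |
| Length of the best honest interval | $(n\log n)^{-1/3}$ | $n^{-1/2}$ |
| Error of the estimator in Theorem 2(iii), at most | $n^{-1/2}$ | $n^{-1/2}$ |

For $s=1$, the number of controls needed to reach the optimal length is of order $(n\log n)^{1/3}$. Simplex weights would need $\log J$ to be of that order to reach the same accuracy.

## 6 Conclusion

Over Hölder balls of quantile functions, the simplex constraint turns a polynomial replication rate into a logarithmic one. Negative weights restore the polynomial rate, but they amplify the part of each quantile function that a finite sample does not reveal. In the model of Section 2 with polynomially many controls, this rules out honest root-$n$ inference below the smoothness $(1+\sqrt3)/2$. Natural next steps are to find the exact exponent in Proposition 1 and to extend Theorem 2 to discrete outcomes.

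## Appendix A. Proofs of the results from the main text

The constants $c,C$ may change from line to line. We write $\mathrm{id}(q)=q$.

### A.1 Preliminaries

For $\epsilon\le1$, the classes $\mathcal Q_s$ and $\mathcal Q_{\rm all}$ can be covered by $\exp(C\epsilon^{-1/s})$ and $\exp(C/\epsilon)$ balls of radius $\epsilon$ in $L^2$, respectively (van der Vaart and Wellner 1996, Theorems 2.7.1 and 2.7.5).

If $u(0)=u(1)=0$ and $\|u\|_{(s)}\le1/2$, then $\mathrm{id}+u$ lies in $\mathcal Q_s$ and has slope in $[1/2,3/2]$. To check such bounds we use that, for $\omega\ge1$,
$$\|u^{(l)}\|_\infty\le A\omega^{l-s}\ \ (0\le l\le\ell+1)\quad\Longrightarrow\quad\|u\|_{(s)}\le2A.\tag{3}$$
This follows from $|u^{(\ell)}(x)-u^{(\ell)}(y)|\le2A\omega^{\ell-s}\min\{1,\omega|x-y|\}$.

The next lemma is standard. Part (c) is the construction of Alon et al. (1992).

**Lemma 2.** *There are $\xi_1,\dots,\xi_N\in\{\pm1\}^d$ with $|\xi_i^T\xi_j|\le\mu d$ for all $i\ne j$ in each of the following cases.*

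*(a) $\mu=0$, for some $d\le2N$.*

*(b) $0<\mu\le1/2$, for any $d\ge6\mu^{-2}\log N$. Independent random signs succeed with probability at least $1-1/N$.*

*(c) $0<\mu\le1/2$ and $N\le\mu^{-k}$ with $k\ge1$ an integer, for some $d\le4k^2\mu^{-2}$.*

*Proof.* For (a), take rows of a Sylvester–Hadamard matrix. For (b), Hoeffding's inequality bounds the failure probability by $N^2e^{-d\mu^2/2}$.

For (c), take a field $\mathbb F$ whose size $L\in[k/\mu,2k/\mu)$ is a power of two. There are $L^{k+1}\ge N$ polynomials $f$ over $\mathbb F$ of degree at most $k$. Put $\xi_f(x,y)=(-1)^{\operatorname{Tr}(yf(x))}$ for $(x,y)\in\mathbb F^2$. For $f\ne f'$ we have $\xi_f^T\xi_{f'}=L\cdot\#\{x:f(x)=f'(x)\}\le Lk\le\mu L^2$. ∎

Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ whose derivatives of orders $0,\dots,\ell+1$ are bounded by $1/16$. The *bump* on an interval $(x,x+h)\subset(0,1)$ is $h^s\psi((\cdot-x)/h)$. By (3), its $(s)$-norm is at most $1/8$. Any signed sum of bumps on disjoint intervals has $(s)$-norm at most $1/4$, since at most two of them contribute to an increment.

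Split an interval of length $v$ into $d$ equal cells, and let $z_j$ be the sum of their bumps with signs $\xi_j$. Then $\int z_j=0$ and
$$\langle z_i,z_j\rangle=\epsilon^2\,\xi_i^T\xi_j/d,\qquad\epsilon=\|\psi\|\,v^{s+1/2}d^{-s}.\tag{4}$$
Unless stated otherwise the interval is $(0,1/2)$. Then $\epsilon=c_1d^{-s}$ for a constant $c_1\le1$, and any smaller $\epsilon$ is obtained by shrinking the $z_j$.

### A.2 Proof of Proposition 2

We may take $B=12\sqrt{d/k}$. Suppose that $x_1,\dots,x_N$ all have misfit above $30\rho$ and that $N>(144d/k)^k$. We may delete all other points.

*Step 1: an approximate identity matrix.* Projecting $x_i$ onto the compact convex set of feasible averages gives a unit vector $f_i$ with $\langle f_i,x_i-y\rangle\ge e_i(B)$ for every feasible average $y$. Let $m_i$ and $h_i$ be the midpoint and half the range of the numbers $\langle f_i,x_j\rangle$, $j\ne i$. Put weight $(B+1)/2$ on the largest of them and $-(B-1)/2$ on the smallest. This shows that
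$$\Delta_i:=\langle f_i,x_i\rangle-m_i\ge e_i(B)+Bh_i.$$
Hence the matrix $A_{ij}=(\langle f_i,x_j\rangle-m_i)/\Delta_i$ has $A_{ii}=1$ and $|A_{ij}|\le1/B$ for $i\ne j$. Write $[M]=(N^{-2}\sum_{i,j}M_{ij}^{2k})^{1/(2k)}$, which is a norm on matrices. Then
$$[A]\le B^{-1}+N^{-1/(2k)}<\tfrac16\sqrt{k/d}.\tag{5}$$

*Step 2: reduction of the rank.* Let $P$ project onto the subspace. Put $u_i=f_i/\Delta_i$, $v_j=x_j-Px_j$ and $T_{ij}=\langle u_i,v_j\rangle$. Then $A-T$ has rank at most $d$, and $\|u_i\|\|v_j\|\le1/30$.

Let $g_1,\dots,g_d$ be independent standard Gaussian vectors in the span of the $u_i$ and $v_j$. Set
$$\tilde T_{ij}=\frac1d\sum_l\langle g_l,u_i\rangle\langle g_l,v_j\rangle,\qquad M=A-T+\tilde T.$$
The matrix $M$ has rank at most $2d$, and $EM_{ii}=1$.

For unit vectors $u,v$ we have $4\langle g,u\rangle\langle g,v\rangle=\langle g,u+v\rangle^2-\langle g,u-v\rangle^2$ and $\|u+v\|^2+\|u-v\|^2=4$. Minkowski's inequality therefore gives
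$$\|\tilde T_{ij}-T_{ij}\|_{L^{2k}}\le\frac{\|\chi^2_d-d\|_{L^{2k}}}{30d}.$$
For $|t|\le1/4$ we have $Ee^{t(\chi_d^2-d)}\le e^{2dt^2}$. Use $x^{2k}\le(2k/(et))^{2k}(e^{tx}+e^{-tx})$ with $t=\frac14\sqrt{k/d}$. This yields
$$\|\chi^2_d-d\|_{L^{2k}}\le\tfrac8e\sqrt{kd}\,(2e^{k/8})^{1/(2k)}\le5\sqrt{kd}.$$
By Jensen's inequality,
$$E[\tilde T-T]\le\tfrac16\sqrt{k/d}.\tag{6}$$

*Step 3: the trace.* Change signs of rows so that the diagonal of $M$ is nonnegative. The entrywise $k$-th power of the resulting matrix has rank at most $\binom{2d+k-1}k\le(9d/k)^k$. The trace of any matrix is at most the square root of its rank times its Frobenius norm. Hence
$$\Big(\frac1N\sum_i|M_{ii}|\Big)^k\le\frac1N\sum_i|M_{ii}|^k\le(9d/k)^{k/2}[M]^k.$$
Take $k$-th roots and expectations, and use (5) and (6). This gives $1\le3\sqrt{d/k}\,E[M]<1$, a contradiction. ∎

### A.3 Proof of Theorem 1

*Upper bound.* Put $\bar B=\min\{B,\sqrt J\}$. Suppose first that $\bar B<42$. If $J<42^2$, the bound is trivial. Otherwise $B<42$ and $B^2\kappa\le C\log J$. Cover $\mathcal Q_s$ by $J$ balls of radius $C(\log J)^{-s}$. Two of the $J+1$ units share a ball, which proves the bound.

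Now let $\bar B\ge42$ and put $k=\lfloor\log J/(2\log\bar B)\rfloor$. Then
$$k\ge1,\qquad\bar B^{2k}\le J,\qquad\kappa\le1+2(k+1)\le5k.\tag{7}$$
Apply Proposition 2 with $d=\lfloor k\bar B^2/144\rfloor$, the polynomials of degree less than $d-1$, and $\rho=b_{d-1}$. At most $\bar B^{2k}\le J$ units have misfit above $30\rho$, so $\mathcal E_s\le C(k\bar B^2)^{-s}$. Since $\bar B=B$ or $\bar B^2=J$, the upper bounds in (i) and (ii) follow.

*Lower bounds.* Let $Q_j=\mathrm{id}+z_j$ with $z_j$ as in (4), and suppose that $\mu=0$ or $\mu\le1/(2B)$. For all feasible weights,
$$\Big\langle z_i,\,Q_i-\sum_{j\ne i}\lambda_jQ_j\Big\rangle\ge\epsilon^2(1-\mu|\lambda|_1)\ge\epsilon^2/2.$$
So $e_i(B)\ge\epsilon/2=c_1d^{-s}/2$ for every $i$. Lemma 2(a) gives the term $J^{-s}$. Lemma 2(b) with $\mu=1/(2B)$ gives the term $(B^2\log J)^{-s}$. For (ii), take $\mu=1/(2B)$ and $k=\lceil1/\gamma\rceil$. Then $\mu^{-k}\ge2J\ge N$, and Lemma 2(c) gives the term $B^{-2s}$.

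For (iii), split $(1-1/l,\,1-1/(l+1))$ into $2^l$ equal cells for every $l\ge1$. Let $Q$ be $\mathrm{id}$ plus the sum of all their bumps with independent random signs. Given $J$, choose the least $l$ with $2^l\ge24\log N$. Repeat the argument above with the part of $Q_i-\mathrm{id}$ on the $l$-th interval as test function. Lemma 2(b) with $\mu=1/2$ and (4) give, with probability at least $1-1/N$,
$$\min_ie_i(1)\ge c\,l^{-2s-1}2^{-ls}.\qquad∎$$

### A.4 Proof of Proposition 1

*Upper bound.* For $\bar B<42$, use the covering argument of A.3. Otherwise take $k$ as in (7) and $u=\lfloor\bar B^2/1728\rfloor\ge1$.

Group the units by the nondecreasing sequence $v_a=\lfloor kQ(a/k)\rfloor$, $1\le a<k$. There are at most $4^k$ groups. Fix one, and put $v_0=0$, $v_k=k$ and $h_a=v_a-v_{a-1}+1$, so that $\sum_{a=1}^kh_a=2k$. Every member increases by at most $h_a/k$ on $((a-1)/k,a/k)$.

Split this interval into $uh_a$ equal pieces. The step functions on all pieces form a space of dimension $2ku$. The squared distance of any member from this space is at most
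$$\sum_a\frac1{kuh_a}\Big(\frac{h_a}k\Big)^2=\frac2{k^2u}=:\rho^2.$$
Apply Proposition 2 to each group with $d=3ku$. In total, at most $4^k(432u)^k\le\bar B^{2k}\le J$ units have misfit above $30\rho$. Hence $\mathcal E_{\rm all}\le C/(k\bar B)$, and (7) gives the claim.

*Lower bound.* We adapt the superimposed codes of Kautz and Singleton (1964). For $y\in\{1,\dots,L\}^m$ put $h=1/(m(L+1))$ and $t_a=(a-1)/m+y_ah$, and define
$$Q_y=\frac1m\sum_{a=1}^m\mathbf 1_{(t_a,1]},\qquad f_y=\sum_{a=1}^m\big(\mathbf 1_{(t_a,t_a+h)}-\mathbf 1_{(t_a-h,t_a)}\big).$$
Then $\|f_y\|^2=2mh$ and $\langle f_y,Q_{y'}\rangle=(h/m)\,\#\{a:y_a=y'_a\}$. Suppose $N$ words agree pairwise in at most $m/(2B)$ places. Testing against $f_y$ shows that every misfit is at least
$$\frac{h/2}{\sqrt{2mh}}=\frac1{m\sqrt{8(L+1)}}.$$

The choice $m=1$, $L=N$ has no agreements and gives the term $J^{-1/2}$. For finite $B$, take independent uniform words with $L=\lceil12B\rceil$ and $m=\lceil4B\log_2N\rceil$. By the Chernoff bound, a given pair agrees in more than $m/(2B)$ places with probability at most $(2eB/L)^{m/(2B)}\le N^{-2}$. Suitable words therefore exist, which gives the second term. ∎

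### A.5 Proof of Lemma 1

We can write $Y_{(a)}=Q(U_{(a)})$ with uniform order statistics $U_{(a)}$. Then
$$E\tilde Q=\mathcal DQ:=\frac1m\sum_a\langle Q,\varphi_a\rangle\varphi_a.$$
This is the Bernstein–Durrmeyer operator. It is self-adjoint, and for $l<m$ it maps $q^l$ to a polynomial of degree $l$ with leading coefficient $\zeta_l$. Hence $\mathcal DL_l=\zeta_lL_l$ (Derriennic 1981), and $E\check Q=\Pi_KQ$.

Since $Q$ is 2-Lipschitz, $\operatorname{Var}Y_{(a)}\le4\operatorname{Var}U_{(a)}\le1/m$. As $m^{-1}\sum_a\varphi_a\equiv1$, Jensen's inequality gives $E\|\tilde Q-E\tilde Q\|^2\le1/m$. Finally, for $l<K\le m/2$,
$$\zeta_l^{-1}=\prod_{u\le l}\Big(1+\frac{2u}{m-u}\Big)\le e^{2K^2/m}.\qquad∎$$

### A.6 Proof of Theorem 2(i) and (iii)

If $\beta N<8$, then $J^{-s}\ge c$ and the trivial ball suffices. Assume $\beta N\ge8$ and use Definition 1.

*Step 1: coverage.* The trivial ball contains $\mathcal Q_s$. In the other case, condition on the $\check Q'_j$, which fixes $w$. By Lemma 1, independence and Markov's inequality, both
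$$\Big\|\sum_jw_j(\check Q''_j-\Pi_KQ_j)\Big\|\quad\text{and}\quad\Big\|\sum_{j\ne i}w_j(\check R_j-\Pi_KR_j)\Big\|$$
are at most $\sqrt{2/\alpha}\,\sigma|w|_2$ with probability at least $1-\alpha$. On this event, (1), (2) and the triangle inequality give $\|R_i-\hat R_i\|\le\hat r_i$.

*Step 2: the average radius.* Let $G=\{i:H_{ii}\le1/2\}$, and write $w^i$ for the vector $w$ of unit $i$. Since $\operatorname{tr}H\le d+1$, at most $4d$ units lie outside $G$. Since $\sum_jH_{ij}^2=H_{ii}$, every $i\in G$ has $|w^i|_2^2\le2$ and $|w^i|_1\le2+2\sqrt{NH_{ii}}$. Therefore
$$\frac1N\sum_{i\in G}|w^i|_1\le2+2\sqrt{d+1}.$$
The matrix $I-H$ is a contraction, and it annihilates $(\Pi_d\check Q'_j)_{j\le N}$. So for any functions $X_1,\dots,X_N$,
$$\sum_{i\in G}\Big\|\sum_jw^i_jX_j\Big\|^2\le4\sum_j\|X_j-\Pi_d\check Q'_j\|^2.\tag{8}$$
Take $X_j=\check Q''_j$. By Lemma 1 and (2), $E\|\check Q''_j-\Pi_d\check Q'_j\|^2\le2\sigma^2+b_d^2$. With $\bar\delta=\max\{\delta,K^{-s}\}$ we obtain
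$$E\,\frac1N\sum_{i\in G}\hat r_i\le C\big(d^{-s}+\sigma+\bar\delta\sqrt d\big).$$

*Step 3: tuning.* Choose $d=\lfloor\min\{\beta N/8,\ \bar\delta^{-2/(2s+1)}\}\rfloor\ge1$. At most a fraction $\beta/2$ of the units lie outside $G$, and the last bound is at most $C(J^{-s}+\sigma+\bar\delta^{2s/(2s+1)})$.

If $s\ge s^*$, take $K=\lceil\sqrt m/2\rceil$. Then $\sigma$ and $K^{-2s^2/(2s+1)}$ are both at most $Cn^{-1/2}$.

If $s<s^*$, take $K=\lceil c_0\sqrt{m\log m}\rceil$, where $0<c_0\le1/4$ and $4c_0^2<\frac12-\frac{s^2}{2s+1}$. Then $\sigma\le Cm^{-1/2+4c_0^2}$. So $\sigma$ and $K^{-2s^2/(2s+1)}$ are both at most $C(n\log n)^{-s^2/(2s+1)}$.

In both cases $K\le m/2$ and the bound is at most $Cr$. Markov's inequality proves (i).

*Step 4: point estimation.* Let $\delta=0$, $d=\lfloor\beta N/8\rfloor$ and $K=\lceil\sqrt m/2\rceil$. For $i\in G$,
$$R_i-\hat R_i=(R_i-\Pi_KR_i)+\Pi_K\sum_jw^i_jR_j+\sum_{j\ne i}w^i_j(\check R_j-\Pi_KR_j).$$
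The first term has norm at most $b_K\le Cn^{-1/2}$. The third has conditional mean square at most $2\sigma^2\le C/n$. Bound the second by (1), and then by (8) with $X_j=Q_j$, using $E\|Q_j-\Pi_d\check Q'_j\|^2\le\sigma^2+b_d^2+b_K^2$. This gives
$$E\,\frac1N\sum_{i\in G}\|R_i-\hat R_i\|^2\le C(J^{-2s}+n^{-1}).$$
Markov's inequality proves (iii). ∎

### A.7 Proof of Theorem 2(ii)

*Step 1: reduction.* We use a testing argument as in Low (1997). Suppose there are $\Delta>0$ and priors $\Lambda^0,\Lambda^1,\dots,\Lambda^N$ on admissible populations with the following property. When unit $i$ is treated, the law of $(\text{data},\theta_i)$ under $\Lambda^0$ is within total variation $\beta$ of the law of $(\text{data},\theta_i-\Delta)$ under $\Lambda^i$.

By honesty, under $\Lambda^0$ the interval $I_i$ then contains both $\theta_i$ and $\theta_i+\Delta$ with probability at least $1-2\alpha-\beta$. Averaging over $i$ yields one population with
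$$\frac1N\sum_iP(\operatorname{length}I_i\ge\Delta)\ge1-2\alpha-\beta.$$
It suffices to obtain such priors with $\Delta$ of the order of each term of $r$ separately. Throughout, $\Lambda^0$ has $R_j=Q_j$ for all $j$, with $\Phi$ the identity. Put $t=\min\{\tau-1,1\}/2$.

We also need the following consequence of Lemma 2(c). If $0<\eta\le1$ and $J\le\eta^{-2D}$, there are $z_j$ as in (4) with
$$c\,\eta^{2s/(2s+1)}\le\epsilon\le1,\qquad|\langle z_i,z_j\rangle|\le\eta\epsilon\quad(i\ne j).\tag{9}$$
To see this, take $\mu=\eta^{1/(2s+1)}/2$ and $k=\lceil2D(2s+1)\rceil$, so that $\mu^{-k}\ge2J\ge N$. Then take $\epsilon=c_1(4k^2)^{-s}\mu^{2s}$, so that $\mu\epsilon\le\eta$.

*Step 2: the terms $J^{-s}$ and $\delta^{2s/(2s+1)}$.* Let $Q_j=\mathrm{id}+z_j$. Under $\Lambda^i$, set $R_i=Q_i+t\epsilon$ and $R_j=Q_j$ for $j\ne i$. The data have the same law as under $\Lambda^0$, and $\Delta=t\epsilon$. The map
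$$\Phi(Q)=Q+t\langle z_i/\epsilon,\,Q-\mathrm{id}\rangle$$
adds a constant to $Q$. It is affine and $(1+t)$-Lipschitz. It satisfies $\Phi(Q_i)=R_i$ and $\|R_j-\Phi(Q_j)\|=t|\langle z_i,z_j\rangle|/\epsilon$ for $j\ne i$.

With Lemma 2(a) these errors vanish and $\epsilon\ge cJ^{-s}$. If $\delta>0$, then (9) with $\eta=\delta$ makes them at most $\delta$, with $\epsilon\ge c\delta^{2s/(2s+1)}$.

*Step 3: the term $n^{-1/2}$.* Fix $g\in C_c^\infty(1/2,1)$ with $0\le g\le1$ and $g=1$ on $[0.6,0.9]$. For small $|p|$, the function $F_p=\mathrm{id}+pg$ is a distribution function with density $1+pg'$ and mean $\frac12-p\int g$. As $p\to0$, $F_p^{-1}\to\mathrm{id}$ in $C^{\ell+1}$.

Let all $Q_j=\mathrm{id}$ under $\Lambda^0$. Under $\Lambda^i$, change only $Q_i=R_i$ to $F_p^{-1}$ with $p=-c/\sqrt n$, and keep $\Phi$ the identity. The $\chi^2$ divergence between the data laws is $(1+p^2\|g'\|^2)^n-1$, which is at most $\beta^2$ for small $c$. Here $\Delta=|p|\int g$.

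*Step 4: a hidden coordinate.* It remains to treat the third term, which we do without misspecification. Let $\nu=\lceil\log_2(2n^D/\beta)\rceil$. Let $\omega$ be the least multiple of $10$ with
$$\omega^2\ge2e\,n\nu\max\{1,\|g'\|^2\}.$$
Then $\omega\asymp\sqrt{n\log n}$. For a small constant $a_0\in(0,1]$ put $\eta=a_0\omega^{-s}/\sqrt{20}$. Since $\eta\le n^{-1/2}$ and $J\le n^D$, we can choose $z_j$ as in (9). Define
$$T_j(v)=v+z_j(v)+a_0\omega^{-s}g(v)\sin(2\pi\omega v),\qquad Q_{j,p}=T_j\circ F_p^{-1}.$$

The map $F_p^{-1}$ is the identity on $[0,1/2]$ and maps $[1/2,1]$ onto itself. Hence $Q_{j,p}-\mathrm{id}$ is the sum of $z_j$, of $F_p^{-1}-\mathrm{id}$, and of the oscillating term composed with $F_p^{-1}$. By the chain rule, the $l$-th derivative of the last summand is at most $Ca_0\omega^{l-s}$ for $l\le\ell+1$, uniformly in small $|p|$. By (3), we can fix $a_0$ and $p_0\le0.1$, depending only on $s$, such that $\|Q_{j,p}-\mathrm{id}\|_{(s)}\le1/2$ for all $|p|\le p_0$.

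In particular $Q_{j,p}\in\mathcal Q_s$, and $T_j=Q_{j,0}$ is increasing. A draw from $Q_{j,p}$ is $T_j(V)$, where $V$ has density $1+pg'$.

On $[0.7,0.8]$ we have $F_p^{-1}(q)=q-p$. This interval contains a whole number of periods of $\cos(2\pi\omega q)$. The function $\phi(q)=\sqrt{20}\cos(2\pi\omega q)\mathbf 1_{[0.7,0.8]}(q)$ therefore has norm one and integral zero, and
$$\langle\phi,\,Q_{j,p}-\mathrm{id}\rangle=-\eta\sin(2\pi\omega p).\tag{10}$$

*Step 5: the phase $\omega p$ cannot be learned.* Let $M$ be the density of the sum of $\nu$ independent uniform variables on $[-1/2,1/2]$. For $u\in\mathbb R$, let $\pi_u$ put mass $M(u+l)$ at $p=(u+l)/\omega$ for each $l\in\mathbb Z$.

The Fourier transform of $M$ has zeros of order $\nu$ at all nonzero multiples of $2\pi$. So for $0\le k<\nu$, the continuous periodic function $u\mapsto\sum_l(u+l)^kM(u+l)$ has no nonconstant Fourier terms. It follows that each $\pi_u$ is a probability measure, and that its moments of order below $\nu$ do not depend on $u$. It is supported in $|p|\le\nu/(2\omega)$, which is at most $p_0$ for $n\ge n_0$.

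Consider $2n$ independent draws $V_a$ with density $1+pg'$. Their joint density is $\sum_kp^kS_k$, where $S_k$ is the $k$-th elementary symmetric polynomial in the $g'(V_a)$. Since $\int g'=0$, the $S_k$ are orthogonal under the uniform law, with $ES_k^2=\binom{2n}k\|g'\|^{2k}$. The squared $L^2$ distance between the mixtures over $\pi_u$ and $\pi_0$ is therefore at most
$$4\sum_{k\ge\nu}\binom{2n}k\Big(\frac{\|g'\|\nu}{2\omega}\Big)^{2k}\le4\sum_{k\ge\nu}\Big(\frac{en\nu\|g'\|^2}{2\omega^2}\Big)^k\le\frac{16}3\,4^{-\nu}.$$
Their total variation distance is at most $2^{1-\nu}\le\beta/J$.

*Step 6: the priors.* Under $\Lambda^0$, draw $p_1,\dots,p_N$ independently from $\pi_0$, and set $Q_j=R_j=Q_{j,p_j}$.

For $j\ne i$, (9) allows us to choose $u_{ij}$ with
$$\eta\sin(2\pi u_{ij})=\langle z_i,z_j\rangle/\epsilon.$$
Under $\Lambda^i$, draw $p_i\sim\pi_0$ and $p_j\sim\pi_{u_{ij}}$ independently. Set $Q_j=Q_{j,p_j}$ and $R_j=\Phi_i(Q_j)$ for all $j$, where
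$$\Phi_i(Q)=Q+t\langle z_i/\epsilon+\phi,\ Q-\mathrm{id}\rangle.$$
This map is affine and has Lipschitz constant at most $1+\sqrt2\,t\le\tau$. By (10), the inner product vanishes at every control and equals $\epsilon$ at $Q_i$. Thus $R_j=Q_j$ for $j\ne i$ and $R_i=Q_i+t\epsilon\in\mathcal Q_s$, and the population is admissible.

Under both priors, each control contributes $2n$ draws from $Q_{j,p_j}$. By Step 5, the joint laws of all control samples are within total variation $\beta$. The parameter $p_i$ and the sample of unit $i$ are independent of the controls, and they have the same joint law under both priors. Step 1 therefore applies with
$$\Delta=t\epsilon\ge c\,\eta^{2s/(2s+1)}\ge c\,(n\log n)^{-s^2/(2s+1)}.\qquad∎$$
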